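# A short proof of the large deviation principle for multi-relational graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Alvarado, Wang and Ramon established a large deviation principle (LDP) for multi-relational Erdős–Rényi graphs in the cut distance, and used it to describe typical constrained graphs by maximum entropy. Their argument rests on the Chatterjee–Varadhan theorem and on a compactness theorem of Lovász–Szegedy type. We give a short proof that assumes neither. Sorting the vertices lexicographically puts every graph into one fixed set that is compact in the cut norm itself. Balls of a norm are convex, so the upper bound follows from Jensen's inequality. The proof uses no Szemerédi lemma, no martingale convergence and no auxiliary LDP. Compactness of the graphon space and the principle of maximum entropy follow as corollaries.

**Keywords** Multi-relational graphon · Large deviation principle · Cut norm · Maximum entropy

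## 1 Introduction

Models in statistical relational learning, such as Markov logic networks (Richardson & Domingos, 2006), describe a large network through the frequencies of a few small patterns. One would like to know what a typical network with prescribed frequencies looks like. Alvarado et al. (2023) study this question for networks with several symmetric binary relations. The limits of such networks are vectors of graphons, called *multi-relational graphons*, and the typical limits are those of maximum entropy.

The main theorem behind this answer is an LDP, Theorem 5 of Alvarado et al. (2023). Its proof is a reduction to the case of one relation, which is due to Chatterjee and Varadhan (2011). Written out in full, that route has three substantial parts:

1. Compactness of the space of unlabeled graphons, proved with nested weakly regular partitions, a diagonal argument and martingale convergence.
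2. An LDP for labeled graphons in the weak topology, obtained from an abstract Gärtner–Ellis theorem.
3. A passage from the weak topology to the cut distance, using Szemerédi's regularity lemma.

Regularity and covering are thus used twice. Compactness first covers a closed set by cut-distance balls. Such a ball is in general neither convex nor weakly closed, so the graphs in it have to be regularized and covered again.

We replace the three parts by one lemma and Jensen's inequality. The *sorting lemma* says that a single set $K$, compact in the cut norm, contains a relabeling of every finite graph. Relabeling costs a factor $n!=e^{o(n^2)}$, so only graphs in $K$ matter. Finitely many norm balls cover the relevant part of $K$, and the probability of a ball is bounded by the relative entropy of the average graph in it. The proof is the same for every number of relations. In particular it proves the Chatterjee–Varadhan theorem.

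Section 2 fixes notation, and Sect. 3 proves the sorting lemma. Section 4 states the LDP and derives the principle of maximum entropy from it. Section 5 proves the LDP, and can be read directly after the statement of Theorem 2. Section 6 compares the proof with earlier work and credits the ideas it borrows. Section 7 concludes.

## 2 Background

### 2.1 Basic notation

We fix the number of relations $r\ge1$ and a probability $p\in(0,1)$. We write $[n]=\{1,\dots,n\}$ and put $0\log0=0$. Let $L^2$ be the real Hilbert space $L^2([r]\times[0,1]^2)$, with counting measure on $[r]$ and Lebesgue measure on $[0,1]^2$.

We need one textbook fact from functional analysis: *every sequence in a bounded, closed, convex subset of a Hilbert space has a subsequence that converges weakly to a point of that subset* (Brezis, 2011, Chapter 3).

### 2.2 Multi-relational graphons

A *box* is the indicator function $\varphi$ of a set $\{k\}\times S\times T$, where $k\in[r]$ and the *sides* $S,T\subseteq[0,1]$ are measurable. Boxes satisfy $\|\varphi\|_2\le1$. The *cut norm* of $R\in L^2$ is

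$$\|R\|_\square=\sup_{\varphi\text{ a box}}|\langle R,\varphi\rangle|\le\|R\|_2 .$$

**Definition 1** (*Graphon spaces*) The space $\mathcal W\subset L^2$ consists of the vectors $W=(W_1,\dots,W_r)$ of symmetric measurable functions $[0,1]^2\to[0,1]$. For an invertible measure preserving map $\sigma$ of $[0,1]$, let $W^\sigma_k(y,z)=W_k(\sigma y,\sigma z)$. The *cut distance* is

$$\delta_\square(W,V)=\inf_\sigma\|W-V^\sigma\|_\square .$$

Identifying graphons at distance zero gives the metric space $\widetilde{\mathcal W}$.

We regard subsets of $\widetilde{\mathcal W}$ as subsets of $\mathcal W$. Since $\delta_\square(W,V)\le\|W-V\|_\square$, a set that is open or closed for $\delta_\square$ is also open or closed, respectively, for the cut norm.

**Remark 1** Alvarado et al. (2023) add the cut norms of the $r$ components, whereas we take their maximum. The two norms differ by a factor of at most $r$. They also identify $W$ only with the graphons $W^\sigma$. Neither difference changes the open and closed sets.

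### 2.3 Weighted graphs

Let $E_n=[r]\times\binom{[n]}2$ be the set of possible labeled edges. A *weighted graph* on $[n]$ is a point $q\in[0,1]^{E_n}$, and a (multi-relational) *graph* is a point $x\in\{0,1\}^{E_n}$.

Vertex $i$ is represented by the interval $J_i=((i-1)/n,i/n]$, and the sets $\{k\}\times J_i\times J_j$ are called *cells*. The graphon $f^q$ equals $q_{k,ij}$ on this cell if $i\ne j$, and $0$ if $i=j$. The map $q\mapsto f^q$ is linear. Relabeling the vertices does not change $f^q$ as a point of $\widetilde{\mathcal W}$.

We use two elementary facts.

**(F1)** *If $R\in L^2$ is constant on cells, then $\|R\|_\square$ is attained at a box whose sides are sets of vertices, that is, unions of intervals $J_i$.* Indeed, $\langle R,\varphi\rangle$ is affine in the measure of each $S\cap J_i$ and of each $T\cap J_i$. These measures can be moved one at a time to $0$ or $1/n$ without decreasing $|\langle R,\varphi\rangle|$.

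**(F2)** *For every $W\in\mathcal W$ there are $q_n\in[0,1]^{E_n}$ with $\|f^{q_n}-W\|_2\to0$.* Take the averages of $W$ over the cells. Averaging is a contraction of $L^2$ and converges to the identity on continuous functions, hence on all of $L^2$. The diagonal cells have total measure $r/n$.

## 3 Compactness in the cut norm

**Lemma 1** *Every convex set $C\subseteq\mathcal W$ that is closed in $L^2$ is complete, and hence closed, in the cut norm. In particular $\mathcal W$ is complete.*

*Proof* Let $(W_n)$ be a sequence in $C$ that is Cauchy in the cut norm. A subsequence converges weakly to some $W\in C$. For every box $\varphi$ we then have

$$|\langle W_n-W,\varphi\rangle|\le\sup_{m\ge n}\|W_n-W_m\|_\square .$$

The right side does not depend on $\varphi$ and tends to $0$. □

**Lemma 2** (Sorting lemma) *There is a set $K\subseteq\mathcal W$, compact in the cut norm, such that every weighted graph $q$, of any size, has a relabeling $q'$ with $f^{q'}\in K$.*

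*Proof* We subtract boxes greedily, as in Frieze and Kannan (1999). Let $R_1=f^q$. Given $R_j$, use (F1) to choose a box $\varphi_j$ that attains $\|R_j\|_\square$ and whose sides $S_j,T_j$ are sets of vertices. Put

$$c_j=\langle R_j,\varphi_j\rangle,\qquad R_{j+1}=R_j-c_j\varphi_j .$$

Then $R_{j+1}$ is again constant on cells, and

$$\|R_{j+1}\|_2^2=\|R_j\|_2^2-2c_j^2+c_j^2\|\varphi_j\|_2^2\le\|R_j\|_2^2-c_j^2 .$$

Hence $\sum_jc_j^2\le\|f^q\|_2^2\le r$. So for every $m\geq 1$ there is $j\le m$ with

$$\Big\|f^q-\sum_{i<j}c_i\varphi_i\Big\|_\square=\|R_j\|_\square=|c_j|\le\sqrt{r/m}. \tag{1}$$

Give each vertex the infinite binary word that records its membership in $S_1,T_1,S_2,T_2,\dots$ Let $q'$ be obtained by listing the vertices in lexicographic order of these words, breaking ties arbitrarily. Vertices that share their first $2m$ letters are now consecutive. Thus, for all $m$ at once, each of $S_1,T_1,\dots,S_m,T_m$ has become a union of at most $4^m$ intervals.

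Let $Z_m$ be the set of sums $\sum_{i=1}^ma_i\psi_i$, where $|a_i|\le\sqrt r$ and each $\psi_i$ is a box whose sides are unions of at most $4^m$ intervals. This set does not depend on $q$ or on its size. Rounding the coefficients and the endpoints shows that $Z_m$ is totally bounded in $L^2$, and hence in the cut norm.

Relabeling preserves the cut norm, so by (1) every $f^{q'}$ is within $\sqrt{r/m}$ of $Z_m$. As $m$ is arbitrary, the set of all $f^{q'}$ is totally bounded. Its closure $K$ in the complete space $\mathcal W$ is compact. □

The compactness theorem of Alvarado et al. (2023, Theorem 3) is an immediate consequence. We use it only in Sect. 4.2.

**Theorem 1** *The space $(\widetilde{\mathcal W},\delta_\square)$ is compact.*

*Proof* The image of $K$ in $\widetilde{\mathcal W}$ is compact. It contains every $f^q$, so it is dense by (F2). Hence it is the whole space. □

## 4 Large deviation principle and the principle of maximum entropy

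**Definition 2** (*Random graphs*) For $q\in[0,1]^{E_n}$, let $\mathbb Q_q$ be the law of the random graph $x$ whose coordinates are independent with means $q_e$. Let $\mathbb P_n$ be this law when every $q_e$ equals $p$. It describes $r$ independent copies of $G(n,p)$ on one vertex set. For $B\subseteq\mathcal W$ we write $\mathbb P_n(B)=\mathbb P_n\{x:f^x\in B\}$.

**Definition 3** (*Rate function*) Let $h(u)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$. For graphons and weighted graphs we put

$$I(W)=\frac12\sum_{k=1}^r\int_{[0,1]^2}h(W_k(y,z))\,dy\,dz,\qquad D(q)=\sum_{e\in E_n}h(q_e).$$

Summing over cells gives

$$D(q)=n^2I(f^q)-\tfrac12rn\,h(0). \tag{2}$$

The function $h$ is continuous and convex on $[0,1]$. Hence $I$ is bounded, convex and continuous in $L^2$. It also satisfies $I(W^\sigma)=I(W)$.

**Lemma 3** *The sets $\{I\le c\}$ are closed in the cut norm and in the cut distance. Thus $I$ is well defined and lower semicontinuous on $\widetilde{\mathcal W}$.*

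*Proof* For the cut norm this is Lemma 1. If $I(W_n)\le c$ and $\delta_\square(W,W_n)\to0$, then suitable $W_n^{\sigma_n}$ converge to $W$ in the cut norm, so $I(W)\le c$. Taking a constant sequence shows that graphons at distance zero have the same value of $I$. □

We can now state the main theorem.

**Theorem 2** (Theorem 5 in Alvarado et al. (2023)) *For every closed set $F\subseteq\widetilde{\mathcal W}$ and every open set $U\subseteq\widetilde{\mathcal W}$,*

$$\limsup_{n\to\infty}\frac1{n^2}\log\mathbb P_n(F)\le-\inf_FI, \tag{3}$$

$$\liminf_{n\to\infty}\frac1{n^2}\log\mathbb P_n(U)\ge-\inf_UI. \tag{4}$$

The proof is in Sect. 5. By (4), every nonempty open set contains a graph, so graphs are dense in $\widetilde{\mathcal W}$.

**Remark 2** Definition 14 of Alvarado et al. (2023) prints the factor $\frac12$ twice. This is a misprint: their proof uses the sum of the $r$ Chatterjee–Varadhan rate functions, which is our $I$.

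### 4.1 Constraints on subgraph densities

A *pattern* $\Gamma$ is a finite loopless multigraph in which each edge has a label $k\in[r]$ and a sign. Its *density* $t(\Gamma,W)$ is the integral over $y\in[0,1]^{V(\Gamma)}$ of a product with one factor per edge. An edge $vw$ with label $k$ contributes $W_k(y_v,y_w)$ if it is positive and $1-W_k(y_v,y_w)$ if it is negative. The pattern is *simple* if no two edges join the same pair of vertices. A *quantum graph* is a finite linear combination of patterns, and $t$ extends to it linearly.

**Lemma 4** (Counting lemma) *If $\Gamma$ is simple and has $s$ edges, then $|t(\Gamma,W)-t(\Gamma,V)|\le s\,\delta_\square(W,V)$.*

*Proof* Replace $W$ by $V$ one edge at a time. Fix all variables except those at the two ends of the current edge. No other edge joins these ends, so the change has the form

$$\pm\int(W_k-V_k)(y,z)\,\alpha(y)\beta(z)\,dy\,dz\qquad\text{with }0\le\alpha,\beta\le1.$$

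Writing $\alpha=\int_0^1\mathbb 1_{\{\alpha>\tau\}}\,d\tau$, and likewise for $\beta$, bounds its absolute value by $\|W-V\|_\square$. Integrate over the other variables and sum over the edges. Finally, $t(\Gamma,V^\sigma)=t(\Gamma,V)$ lets us take the infimum over $\sigma$. □

Given quantum graphs $\mathcal F_1,\dots,\mathcal F_d$, a vector $u\in\mathbb R^d$ and a tolerance $\eta\ge0$, put

$$\mathcal S_\eta=\{W:|t(\mathcal F_i,W)-u_i|\le\eta\text{ for all }i\in[d]\}.$$

When the patterns involved are simple, these sets are closed by Lemma 4.

### 4.2 The most typical constrained graphs

The next two theorems give Theorems 6–8 of Alvarado et al. (2023), with the qualifications that Remark 3 shows to be necessary.

**Theorem 3** (Concentration) *Let $H_1\supseteq H_2\supseteq\cdots$ be closed subsets of $\widetilde{\mathcal W}$ with nonempty intersection $H$. Then $I$ attains its minimum $I^*$ over $H$, and the set $H^*$ of minimizers is compact. Suppose that*

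$$\liminf_{n\to\infty}n^{-2}\log\mathbb P_n(H_n)\ge-I^*. \tag{5}$$

*Then $n^{-2}\log\mathbb P_n(H_n)\to-I^*$, and for every $\epsilon>0$ there is $\gamma>0$ such that, for all large $n$,*

$$\mathbb P_n\big(\delta_\square(f^x,H^*)\ge\epsilon\ \big|\ f^x\in H_n\big)\le e^{-\gamma n^2}. \tag{6}$$

*Proof* The claims about $H^*$ follow from Theorem 1 and Lemma 3.

Let $Y$ be closed and let $c<\inf_{H\cap Y}I$. The compact sets $H_j\cap Y\cap\{I\le c\}$ decrease to the empty set, so one of them is empty. Applying (3) to the corresponding $H_j\cap Y$ gives

$$\limsup_{n\to\infty}n^{-2}\log\mathbb P_n(H_n\cap Y)\le-c.$$

With $Y=\widetilde{\mathcal W}$, this and (5) give the limit. With $Y=\{W:\delta_\square(W,H^*)\ge\epsilon\}$, the compact set $H\cap Y$ contains no minimizer, so we may take $c>I^*$. Then (6) holds with $\gamma=(c-I^*)/2$. □

If $H_n=H$ for all $n$, and $I$ has the same infimum over $H$ as over its interior, then (5) follows from (4). This case is Theorem 7 of Alvarado et al. (2023).

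**Theorem 4** (Principle of maximum entropy) *Suppose that the $\mathcal F_i$ are combinations of simple patterns and that $\mathcal S_0\ne\emptyset$. There is a sequence $\eta_n^*\downarrow0$ such that, whenever $\eta_n\downarrow0$ and $\eta_n\ge\eta_n^*$, the conclusions of Theorem 3 hold for $H_n=\mathcal S_{\eta_n}$ and $H=\mathcal S_0$.*

*In particular, let $G_n$ be drawn from $\mathbb P_n$ conditioned on $\mathcal S_{\eta_n}$, for large $n$. Almost surely, every limit point of $(f^{G_n})$ in $\widetilde{\mathcal W}$ minimizes $I$ over $\mathcal S_0$.*

*Proof* By Lemma 4, $\mathcal S_{1/j}$ contains an open neighborhood of $\mathcal S_0$. So (4) gives $n_1<n_2<\cdots$ such that

$$n^{-2}\log\mathbb P_n(\mathcal S_{1/j})\ge-I^*-1/j\qquad\text{for }n\ge n_j.$$

Put $\eta_n^*=1/j$ for $n_j\le n<n_{j+1}$, and $\eta_n^*=1$ for $n<n_1$. Then (5) holds. The last claim follows from (6) and the Borel–Cantelli lemma. □

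For $p=1/2$, the graph $G_n$ is uniform among those meeting the constraints within $\eta_n$, and $-I$ is the entropy up to an additive constant.

**Remark 3** Three qualifications above are absent from the printed statements of Theorems 6–8 in Alvarado et al. (2023). None can be dropped, and none concerns Theorem 2.

(a) *Large $n$.* For $H_n=\widetilde{\mathcal W}$, $n=1$ and $\epsilon<p$, the probability in (6) is $1$.

(b) *A tolerance.* If an irrational edge density is prescribed, then $\mathbb P_n(\mathcal S_0)=0$ for every $n$. Shrinking tolerances also appear in their definition of typical graphs.

(c) *Simple patterns.* Take $r=2$, $p=1/2$ and the single constraint

$$\int W_1(1-W_2)+W_2(1-W_1)=0.$$

It forces $W_1=W_2\in\{0,1\}$ almost everywhere. On a graph, the left side depends only on the symmetric difference of the two edge sets, which is independent of either one of them. So after conditioning, with any tolerance, each relation still has the law of $G(n,1/2)$. By (7) below, applied to each relation, $f^{G_n}$ tends in probability to the constant graphon $(\frac12,\frac12)$, which is not feasible. The patterns in their Markov logic example (their Sect. 8.3) are simple.

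## 5 Technical results and proofs

### 5.1 Two entropy inequalities

**Lemma 5** *Let $A\subseteq\{0,1\}^{E_n}$ be nonempty, let $\lambda=-\log\mathbb P_n(A)$, and let $\bar x$ be the mean of $x$ under $\mathbb P_n(\cdot\mid A)$. Then*

*(a) $D(\bar x)\le\lambda$;*

*(b) $\lambda\,\mathbb Q_q(A)\le D(q)+\log2$ for every $q\in[0,1]^{E_n}$.*

*Proof* Put

$$L_q(x)=\log\frac{\mathbb Q_q(x)}{\mathbb P_n(x)}=\sum_{e\in E_n}\Big(x_e\log\frac{q_e}p+(1-x_e)\log\frac{1-q_e}{1-p}\Big).$$

Let $\mu$ be any law on graphs with mean $q$. If $q_e\in\{0,1\}$, then $x_e=q_e$ almost surely under $\mu$. Hence $L_q$ is finite on the support of $\mu$, and $\mathbb E_\mu L_q=D(q)$ by linearity.

For (a), take $\mu=\mathbb P_n(\cdot\mid A)$. Jensen's inequality gives

$$D(\bar x)=\mathbb E_\mu L_{\bar x}\le\log\mathbb E_\mu e^{L_{\bar x}}=\log\frac{\mathbb Q_{\bar x}(A)}{\mathbb P_n(A)}\le\lambda .$$

For (b), take $\mu=\mathbb Q_q$. Jensen's inequality gives

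$$\lambda\,\mathbb Q_q(A)-D(q)\le\log\mathbb E_\mu e^{\lambda\mathbb 1_A-L_q}\le\log\mathbb E_{\mathbb P_n}e^{\lambda\mathbb 1_A}=\log\big(2-\mathbb P_n(A)\big).\qquad\square$$

### 5.2 Proof of the upper bound of Theorem 2

Let $c<\inf_FI$. By Lemma 3, every point of $F$ is the center of an open cut-norm ball of $\mathcal W$ on which $I>c$. Finitely many of these balls, say $B_1,\dots,B_N$, cover the compact set $F\cap K$. They do not depend on $n$.

By Lemma 2, every graph in $F$ has a relabeling in $F\cap K$. Each of the $n!$ relabelings preserves $\mathbb P_n$, so

$$\mathbb P_n(F)\le n!\sum_{i=1}^N\mathbb P_n(B_i).$$

Suppose that $A=\{x:f^x\in B_i\}$ is nonempty, and let $\bar x$ be its conditional mean. The ball $B_i$ is convex, so $f^{\bar x}\in B_i$ and $I(f^{\bar x})>c$. Lemma 5(a) and (2) give

$$\mathbb P_n(B_i)\le e^{-D(\bar x)}\le e^{-cn^2+rnh(0)/2}.$$

Hence $\log\mathbb P_n(F)\le-cn^2+O(n\log n)$. Letting $c$ increase to $\inf_FI$ proves (3). □

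### 5.3 Proof of the lower bound of Theorem 2

We first show that for all $q\in[0,1]^{E_n}$,

$$\mathbb E_{\mathbb Q_q}\|f^x-f^q\|_\square^4\le 2r/n. \tag{7}$$

Fix a relation $k$. Let $M$ be the symmetric $n\times n$ matrix with zero diagonal and entries $M_{ij}=x_{k,ij}-q_{k,ij}$. For vertex sets $S,T$,

$$|\mathbb 1_S^\top M\,\mathbb 1_T|\le n\|M\|_{\rm op}\le n(\operatorname{tr}M^4)^{1/4}.$$

By (F1), $\|f^x-f^q\|_\square^4$ is therefore at most the sum of $n^{-4}\operatorname{tr}M^4$ over the $r$ relations. Consider a term of

$$\operatorname{tr}M^4=\sum_{a,b,c,d}M_{ab}M_{bc}M_{cd}M_{da}$$

with $a\ne c$ and $b\ne d$. It either contains a diagonal entry or is a product of four independent centered variables, so its mean is zero. There are at most $2n^3$ other terms, each at most $1$. This proves (7).

Now let $W\in U$, take $q_n$ from (F2), and put $A_n=\{x\in\{0,1\}^{E_n}:f^x\in U\}$. The set $U$ contains a cut-norm ball around $W$, and $f^{q_n}\to W$. So (7) and Markov's inequality give $\mathbb Q_{q_n}(A_n)\to1$. By (2) and the continuity of $I$ in $L^2$, we also have $n^{-2}D(q_n)\to I(W)$. For large $n$, Lemma 5(b) yields

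$$-\frac1{n^2}\log\mathbb P_n(U)\le\frac{D(q_n)+\log2}{n^2\,\mathbb Q_{q_n}(A_n)}\longrightarrow I(W).$$

Taking the infimum over $W\in U$ proves (4). □

## 6 Related work

### 6.1 Earlier proofs of the large deviation principle

The closest work is Chatterjee and Varadhan (2011), of which Chatterjee (2017) gives a book-length account. We take three ideas from it: paying $n!$ for a relabeling, covering by labeled balls, and tilting to the cell averages of $W$. Our lower bound is essentially theirs, with a fourth moment in place of exponential moments and a union bound. Theorem 3 adapts their Theorem 3.1.

The simplification lies in the upper bound. Chatterjee and Varadhan relabel a graph for one accuracy $\epsilon$ at a time. They invoke the compactness theorem separately, to localize to a cut-distance ball of radius $\eta$. They then apply the LDP in the weak topology and let $\eta$ and $\epsilon$ tend to zero in turn. In Lemma 2, one relabeling serves all accuracies and all relations. A single finite cover then suffices, and the compactness theorem becomes a corollary.

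It is known that weak regularity can replace Szemerédi's lemma in such arguments (see Cook & Dembo, 2020, Sect. 3). Hatami et al. (2018) use it to count the graphs near a set of graphons, and Borgs et al. (2020) use a method of types for block models. These arguments still localize by means of the compactness theorem. Grebík and Pikhurko (2023) and Dionigi and Zucal (2025) obtain LDPs for more general models, which we do not treat.

### 6.2 Compactness of graphon spaces

The greedy decomposition in Lemma 2 is the weak regularity argument of Frieze and Kannan (1999), in the Hilbert space form of Lovász and Szegedy (2007). It is the only regularity argument in this paper.

Laying out nested partitions as intervals is a step in the usual proof of compactness (Lovász & Szegedy, 2007; Lovász, 2012, Theorem 9.23), and our lexicographic order is a version of that step. What we add is to keep its outcome as a compact set of *labeled* graphons, reached by vertex permutations, and to prove the LDP on that set. Total boundedness and Lemma 1 take the place of the stepping operators, the diagonal subsequence and the martingale. Weak limits were used in a different proof of compactness by Doležal and Hladký (2019).

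### 6.3 The elementary estimates

Lemma 5(a) is the classical bound for convex sets; see Csiszár (1984). Cook and Dembo (2020) combine it with coverings by convex sets to study sparse random graphs. Lemma 5(b) is a standard entropy inequality (Kipnis & Landim, 1999, Appendix 1). Controlling cuts by four-cycles is familiar from quasirandomness (Chung et al., 1989), and the proof of Lemma 4 is that of Lovász and Szegedy (2006).

## 7 Conclusions

After its vertices are sorted, every multi-relational graph lies in one set that is compact in the cut norm. This fact, two applications of Jensen's inequality and a fourth-moment estimate prove the LDP for all $r\ge1$, all $p\in(0,1)$, and all closed and open sets. Compactness of the unlabeled space, density of finite graphs and the principle of maximum entropy follow.

Constraints that place two relations on the same pair of vertices need not be continuous in this topology, as Remark 3(c) shows. They call for limit objects that record the joint law of the relations on a pair, such as the decorated graphons of Lovász and Szegedy (2010).
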